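\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Robust submodular maximization under matroid constraints\\ with objectives arriving online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust submodular maximization over a matroid when the $k$ monotone submodular objectives arrive one at a time and selected elements cannot be removed. Each objective comes with a target, some independent set is assumed to meet all targets, and a $1-\epsilon$ fraction of each target must be reached on arrival. Fix $\epsilon$. For every matroid of rank $r$ on $n$ elements and a uniformly random arrival order, we give an expected polynomial time algorithm whose solution is a union of $O(\log r\log(nk))$ independent sets in expectation. For an arbitrary fixed order we obtain $O(\log r\log n\log k)$. We prove lower bounds that hold already for partition matroids with $k\le n$. Every algorithm needs $\Omega((\log n/\log\log n)^2)$ sets in random order, and polynomial time algorithms need $\Omega(\log^3n)$ sets in the worst order unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The main tool is a decoupling inequality for general matroids.
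\end{abstract}

\section{Introduction}

Subset selection tasks such as sensor placement and data summarization are commonly modeled by monotone submodular functions. Write $f_U(e):=f(U\cup\{e\})-f(U)$. A function $f:2^V\to\RR_+$ is \emph{monotone} if these marginal values are nonnegative, and a monotone function is \emph{submodular} if they do not increase as $U$ grows. When the right objective is uncertain, one asks for a set that is good in each of $k$ scenarios \citep{krause}. Under a matroid constraint, \citet{anari} and \citet{pokutta} reach a $1-\epsilon$ fraction of the robust optimum with a union of $O(\log(k/\epsilon))$ feasible sets. Their algorithms need all scenarios in advance. In a deployed sensor network, however, scenarios are discovered over time, each must be handled when it appears, and installed sensors stay in place.

We determine the cost of not knowing the scenarios, assuming that they come with jointly attainable targets. For fixed $\epsilon$ and $k$ polynomial in the size $n$ of the ground set, we show that: (a) in random order, $O(\log^2n)$ feasible sets suffice in expectation for every matroid; (b) this is optimal up to a factor $O((\log\log n)^2)$, even with unlimited computation; and (c) in the worst fixed order, the best expected number achievable in polynomial time is $\Theta(\log^3n)$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The exponent of the logarithm is therefore one offline, two in random order, and three in the worst order.

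\subsection{Problem Formulation}

Let $\M=(V,\I)$ be a matroid without loops, given by an independence oracle. It has $n$ elements, rank $r$, rank function $\rk$ and span operator $\cl$. At time $t=1,\dots,k$ we receive a value oracle for a monotone submodular function $f_t:2^V\to\RR_+$ and a target $\gamma_t>0$. The number $k$ need not be known. We assume throughout that
\begin{equation}\label{eq:promise}
\text{some unknown } O\in\I \text{ satisfies } f_t(O)\ge\gamma_t \text{ for all } t.
\end{equation}
The algorithm maintains a set $S$ to which it can only add elements. It must achieve $f_t(S)\ge(1-\epsilon)\gamma_t$ before the next arrival, where $0<\epsilon<1$. Its cost is the final \emph{violation ratio} $\nu(S)$, the least number of independent sets covering $S$ \citep{pokutta}. The max-min problem is the case of a common target $\gamma\le\max_{I\in\I}\min_t f_t(I)$. Offline algorithms find $\gamma$ by binary search, whereas here it is part of the input.

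The objectives are chosen before the algorithm starts. They arrive in a uniformly \emph{random order}, or in a \emph{fixed order} that is also chosen in advance. We replace $f_t$ by $\min\{f_t/\gamma_t,1\}$, so that $0\le f_t\le f_t(O)=1$. In asymptotic bounds, every logarithm is taken to be at least one.

For $y\in\RR_+^V$ write $y(F)=\sum_{e\in F}y_e$, and define its \emph{load} as
\[
\|y\|:=\max\{y(F)/\rk(F):\ F\text{ a nonempty flat}\}.
\]
The load is monotone, homogeneous and convex, and $y(V)\le r\|y\|$. We identify sets and multisets with their count vectors. The theorem of \citet{edmonds} gives $\nu(S)=\lceil\|S\|\rceil$, together with a polynomial time algorithm for finding the cover.

\subsection{Related Work}

Bi-criteria robust maximization goes back to \citet{krause} for a cardinality constraint. \citet{anari} treat matroids, and \citet{pokutta} reduce the number of function calls. \citet{anari} also study a regret model, in which a new set is chosen in each round and nothing accumulates.

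A \emph{hitting objective} equals one if $S$ meets a given set and zero otherwise. With hitting objectives and a cardinality constraint, our problem is online set cover. Its ratio in a fixed order is $O(\log n\log k)$ \citep{alon}, which is optimal in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$ \citep{korman}. \citet{gl} extend the upper bound to submodular covering with linear costs. The closest earlier result is that of \citet{gkl}, who obtain $O(\log(nk))$ for set cover in random order. Thus a single budget makes random order about as easy as the offline problem. We show that this fails for matroids.

\citet{azar13} study fractional online covering subject to packing constraints. Together with randomized rounding, their work gives three logarithmic factors for hitting objectives and partition matroids. One of these factors is the logarithm of the number of packing constraints, and a general matroid has exponentially many. To our knowledge, a bound with two logarithmic factors in random order was not known for polynomial time algorithms even in the partition case.

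We use several familiar ideas. Exponential prices come from online load balancing \citep{aspnes}. Our learner is a regularized leader in the spirit of \citet{kv}, and averaging its states is the online-to-batch conversion of \citet{littlestone}. Proposition~\ref{prop:decouple} concerns tangent sequences \citep{dlp}. \citet{kms} prove such inequalities for $p$-supermodular norms with a multiplicative loss $O(p)$, where $p$ is logarithmic already for a maximum of coordinates. We need the multiplicative loss to be constant.

\subsection{Our Results and Contributions}\label{sec:results}

We first describe a learner that may use elements temporarily as well as buy them. The actual algorithm only simulates this learner. Set
\[
L=\lceil1+\ln(2/\epsilon)\rceil,\quad N=16n,\quad K=\lceil\log_2N\rceil,\quad B=24LK,\quad D=B\lceil\log_2(4r)\rceil.
\]

A \emph{stack} is a sequence of independent sets $A_1,A_2,\dots$, called layers, which are initially empty. The \emph{depth} $d(e)$ is the number of layers that span $e$. To \emph{push} $e$ is to add it to layer $d(e)+1$; an element may be pushed repeatedly. This is the first-fit rule. The spans remain nested, so $e\in\cl(A_j)$ if and only if $j\le d(e)$. The \emph{height} is the number of nonempty layers, and it bounds the load of the pushed multiset. The \emph{price} of $e$ is $c(e)=2^{\lfloor d(e)/B\rfloor}$.

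A \emph{state} $\sigma$ consists of a stack and a score vector $G\in\RR_+^V$, initially zero. It determines a \emph{forecast} $x^\sigma$ as follows. Let $\M_N$ be the matroid on $V\times[N]$ in which a set is independent if its multiset of first coordinates splits into $N$ members of $\I$. Give $(e,j)$ the weight
\begin{equation}\label{eq:weight}
G_e-c(e)\lceil\log_2j\rceil.
\end{equation}
Run the matroid greedy algorithm on the pairs of positive weight, with a fixed rule for ties. Let $x^\sigma_e$ be the number of selected copies of $e$, divided by $N$. Then $\|x^\sigma\|\le1$.

\begin{algorithm}[h]
\caption{Borrow-or-Buy}\label{alg:learner}
\begin{algorithmic}[1]
\Require a state $\sigma$ and an objective $f$.
\Ensure a set $T$ of bought elements and a new state.
\State $x\gets x^\sigma$, \ $d_0\gets d$, \ $U\gets\emptyset$, \ $T\gets\emptyset$, \ $u\gets0\in\RR^V$
\State At any moment, call $e$ \emph{hot} if $d(e)\ge d_0(e)+B$ and \emph{cold} otherwise.
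\While{$f(U)<1-\epsilon/2$}
\State $a_e\gets f_U(e)/(1-f(U))$ for all $e$
\If{$\langle a,x\rangle\ge1/16$}
\State \emph{Borrow:} add at most one element to $U$, choosing $e$ with probability $x_e/r$.
\Else
\State Let $p(e)=c(e)$ for cold $e$ and $p(e)=2Kc(e)$ for hot $e$.
\State \emph{Buy:} choose $e^*$ maximizing $a_e/p(e)$, and add it to $U$ and $T$.
\State $u\gets u+p(e^*)\,a$
\State Push $e^*$ once if it is cold and $K$ times if it is hot.
\EndIf
\EndWhile
\State $G_e\gets G_e+u_e/(2L)$ for every cold $e$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:learner}
Algorithm~\ref{alg:learner} makes at most $n$ buying steps and, in expectation, at most $16Lr$ borrowing steps. It borrows $e$ with probability at most $16Lx^\sigma_e$. If it is run from the initial state on any sequence of objectives satisfying \eqref{eq:promise}, the height of the stack never exceeds $D$.
\end{proposition}

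We want to replay old states on new objectives. The purchases in such a replay do not affect later prices, so Proposition~\ref{prop:learner} does not control their total load. A union bound over flats also fails, because one objective can cause many correlated purchases. The next inequality resolves this. A \emph{batch} is a finite sequence of pushes, some of which are marked.

\begin{proposition}[Decoupling]\label{prop:decouple}
Let $D,w\ge1$ be any integers and let $\F_0\subseteq\dots\subseteq\F_m$ be a filtration. For each $s$, let $P_s,P'_s$ be $\F_s$-measurable batches with the same conditional distribution given $\F_{s-1}$. Execute $P_1,\dots,P_m$ on an empty stack, and suppose that almost surely
\begin{enumerate}
\item the final height is at most $D$, and
\item every marked push in $P_s$ lands at most $w$ layers above the depth that its element had just before $P_s$.
\end{enumerate}
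Then the multiset $Z$ of marked pushes in $P'_1,\dots,P'_m$ satisfies $\E\|Z\|\le8(D+w\ln r)$.
\end{proposition}

This explains the two kinds of purchases. Cold purchases have $w=B$. Hot purchases only have $w=D$, but pushing them $K$ times cancels the resulting factor $\ln r$. The learner can afford this surcharge because the price of an element at least doubles in every call in which it becomes hot.

We now give the main algorithm. Let $\tau=3(L+1)$ and $J=2\lceil\log_2(4r)\rceil$. \emph{Epoch} $q\ge0$ consists of the times $2^q,\dots,2^{q+1}-1$. We simulate two independent learners, one on the objectives of the even epochs and one on those of the odd epochs. Let $\sigma_s$ be the state in which $f_s$ is received. For a completed epoch $q$ and an objective $f$, define
\[
\bar x_q=\E_s\,x^{\sigma_s},\qquad
y_{q,f}(e)=\Pr[\text{Algorithm~\ref{alg:learner} buys $e$ on input }(\sigma_s,f)],
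\]
where $s$ is uniform in epoch $q$ and the states are held fixed. A \emph{$q$-trial} for $f$ is a random set that contains each $e$ independently with probability $1-(1-y_{q,f}(e))^\tau$. It can be sampled exactly with $\tau$ fresh replays for each element. Elements enter $S$ by the following rules only.
\begin{enumerate}
\item At the end of epoch $q$, add a set $R_q$ that contains each $e$ independently with probability $\min\{1,16L\tau J\bar x_q(e)\}$.
\item When $f$ arrives in epoch $q'$, go through $q=q'-1,\dots,0$, drawing up to $J$ independent $q$-trials for each $q$. At the first trial $X$ with $f(R_q\cup X)\ge1-\epsilon$, add $X$ and stop.
\item If no trial succeeds, add the output of the extended greedy algorithm of \citet{anari} on $f$. With $\ell$ independent sets it reaches $(1-2^{-\ell})\max_{I\in\I}f(I)$, and we take $\ell=\lceil\log_2(1/\epsilon)\rceil$.
\end{enumerate}

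\begin{theorem}\label{thm:random}
Assume \eqref{eq:promise}. The algorithm above runs in expected polynomial time and always reaches $(1-\epsilon)\gamma_t$ at time $t$. In random order,
\[
\E\,\nu(S)=O\big(\log^2(1/\epsilon)\,\log r\,\log(nk)\big).
\]
\end{theorem}

For a fixed order, we combine the stack prices with the approach of \citet{gl}.

\begin{theorem}\label{thm:fixed}
Assume \eqref{eq:promise}. There is an expected polynomial time algorithm that always reaches $(1-\epsilon)\gamma_t$ at time $t$ and, in every fixed order, satisfies
\[
\E\,\nu(S)=O\big(\log(1/\epsilon)\,\log r\,\log n\,\log(k/\epsilon)\big).
\]
\end{theorem}

Appendix~\ref{sec:appendix} proves these four statements. Section~\ref{sec:lower} proves the following lower bounds, which hold for every $\epsilon<1$.

\begin{theorem}\label{thm:lb-random}
For every integer $h\ge2$ and every online algorithm, there is an instance satisfying \eqref{eq:promise}, with a partition matroid, $r=2^h$, $n=(16h^2)^h$ and $k\le n$ hitting objectives, on which random order gives
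\[
\E\,\nu(S)\ge\frac{h^2}{8}=\Omega\Big(\frac{\log r\log n}{\log\log n}\Big)=\Omega\Big(\frac{\log^2n}{(\log\log n)^2}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lb-fixed}
There is a constant $c_1>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no expected polynomial time online algorithm has $\E\,\nu(S)\le c_1\log^3n$ on all sufficiently large fixed-order instances that satisfy \eqref{eq:promise} and have a partition matroid and $k\le n$ hitting objectives.
\end{theorem}

For fixed $\epsilon$, Theorem~\ref{thm:random} is within a factor $O(\log\log n)$ of the lower bound on the instances of Theorem~\ref{thm:lb-random}. We do not close this gap, and we do not claim that the dependence on $\epsilon$ is optimal.

\section{Modeling and Lower Bounds}\label{sec:lower}

Both constructions use partition constraints with the same budget in every part. The algorithm may see the set defining each hitting objective when it arrives. The parts play a tournament, an idea from the load balancing lower bound of \citet{anr} that \citet{azar13} use for fractional covering.

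Place $2^h$ parts at the leaves of a complete binary tree. Each internal node at height $j$ is a \emph{match} of round $j$, and a fair coin decides which of its two participants advances. The last remaining part is the \emph{champion}. The objectives of a match involve only its participants, which are determined by the coins strictly below it. If the loser alone can satisfy these objectives within its budget, then \eqref{eq:promise} holds, since each part loses at most once. Round $j$ has $2^{h-j}$ matches. If a participant in one of them is singled out independently of the coins at that match and its ancestors, then
\begin{equation}\label{eq:champion}
\Pr[\text{that participant is the champion}]=2^{-(h-j+1)}.
\end{equation}

\paragraph{Random Order.}
Repeating an objective costs the optimum nothing, and it makes that objective arrive early.

\begin{proof}[Proof of Theorem~\ref{thm:lb-random}]
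Part $v$ is $\{v\}\times[8h^2]^h$ and has budget one. Each match draws an independent uniform string $\lambda\in[8h^2]^h$. For $i\in[h]$, its $i$th objective asks for an element $(v,\lambda')$ in either participant with $\lambda'_i=\lambda_i$. The loser's copy of $\lambda$ satisfies all $h$ objectives. Repeat each objective of round $j$ exactly $(5h)^{h-j}$ times. Then $k=h\sum_{j=1}^h(10h)^{h-j}\le(10h)^h\le n$.

It suffices to bound the expectation over this random instance. We may assume $\Pr[\nu(S)>h^2]\le1/4$, since otherwise we are done. Consider the first arrival of the $i$th objective of a round-$j$ match. Call it \emph{early} if no objective of a strict ancestor has arrived. Comparing the numbers of copies, it fails to be early with probability at most $h\sum_{s\ge1}(5h)^{-s}\le1/4$.

The symbol $\lambda_i$ is independent of the participants and of the current solution. If the current violation is at most $h^2$, the participants contain at most $2h^2$ selected elements. The objective is then already satisfied with probability at most $1/4$. Altogether, it is both early and unsatisfied with probability at least $1/4$.

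In that event the algorithm adds a new element in one of the participants; single out one such element. Nothing seen so far depends on the coins at this match or its ancestors, so \eqref{eq:champion} applies. Different arrivals give different new elements. The expected number of selected elements in the champion is therefore at least
\[
\sum_{j=1}^h2^{h-j}\cdot h\cdot\frac14\cdot2^{-(h-j+1)}=\frac{h^2}8.\qedhere
\]
\end{proof}

\paragraph{Fixed Order.}
In each match we play a version of the set cover construction of \citet{korman}. We use the following form of set cover hardness \citep{rs,ds}, obtained by padding. There is a constant $c_0>0$ such that, given $m=2^h$, sets $H_1,\dots,H_m\subseteq[m]$ and $b\le m$, it is NP-hard to distinguish two cases. In the \emph{yes} case, at most $b$ points suffice to hit all the sets. In the \emph{no} case, at least $c_0bh$ points are needed.

\begin{proof}[Proof of Theorem~\ref{thm:lb-fixed}]
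Use $m$ parts. Part $v$ is $\{v\}\times\{0,1\}^{32h}\times[m]$ and has budget $b$. Play the matches round by round. Each match draws an independent uniform $\lambda\in\{0,1\}^{32h}$ and has stages $i=1,\dots,32h$. Stage $i$ presents one objective for each $H_j$. It asks for an element $(v,\lambda',z)$ in either participant such that $z\in H_j$ and $\lambda'$ agrees with $\lambda$ on the first $i$ bits. Thus $n=m^{34}$ and $k\le32hm^2\le n$. The sequence does not depend on the algorithm.

Let $\ell=c_0h^3/5$, and suppose an algorithm has expected violation at most $\ell/10$ whenever \eqref{eq:promise} holds. Simulate it. Reject as soon as it misses an objective, exceeds violation $\ell$, or exceeds ten times its expected time bound, and accept otherwise. In the yes case, each loser satisfies its match using $\lambda$ and a hitting set. So \eqref{eq:promise} holds, and we accept with probability at least $0.8$.

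Consider the no case and one match, assuming no rejection so far. After stage $i$, the participants contain at least $c_0bh$ selected elements that agree with $\lambda$ on the first $i$ bits. Call the stage \emph{costly} if at least half of these disagree on bit $i+1$. This has conditional probability at least $1/2$. By Hoeffding's inequality, the probability of completing the match with fewer than $4h$ costly stages among $16h\le i<32h$ is at most $\exp(-2h)\le m^{-2}$. At most $2b\ell$ elements were selected in the participants before the match. The probability that one of them agrees with $\lambda$ on the first $16h$ bits is at most $2b\ell m^{-16}$.

The elements that first disagree at different bits are distinct. Hence, except with probability $o(1)$, every completed match adds at least $2c_0bh^2$ elements to its participants. Single out a participant that receives at least half of the additions. By \eqref{eq:champion}, the number of matches in which the champion is singled out has mean $h/2$; after a rejection, single out the left participant in each remaining match. This number is at most $h$, so it is at least $h/4$ with probability at least $1/3$. In that event, completing all matches forces violation at least $c_0h^3/4>\ell$, apart from the exceptional event above.

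We therefore accept with probability at most $2/3+o(1)$ in the no case, which gives $\mathsf{NP}\subseteq\mathsf{BPP}$. Finally, $h=(\log_2n)/34$.
\end{proof}

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Additional proofs}

\begin{lemma}\label{lem:price}
Consider a stack with prices $2^{\lfloor d(e)/B\rfloor}$, for any integer $B\ge1$. Let $C$ be the total cost of all pushes, each charged its price at the time. Then $c(I)\le r+C/B$ for every $I\in\I$. If $C\le(B/2)\,c(O)$, the height is at most $B\log_2(4r)$.
\end{lemma}

\begin{proof}
We have
\[
c(I)=|I|+\sum_{h\ge1}2^{h-1}|I\cap\cl(A_{hB})|\le r+\sum_{h\ge1}2^{h-1}|A_{hB}|.
\]
Each of the layers $(h-1)B+1,\dots,hB$ has at least $|A_{hB}|$ elements, all pushed at price $2^{h-1}$. So the last sum is at most $C/B$. Under the extra hypothesis, $C/B\le(r+C/B)/2$, that is, $C/B\le r$. Every element then has price at most $2r$, and hence depth less than $B\log_2(4r)$.
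\end{proof}

\begin{lemma}\label{lem:stable}
Keep the prices fixed and add to $G$ a vector $g$ with $0\le g\le c$. The old and new forecasts satisfy $x'_e\le4(x_e+1/N)$ for every $e$.
\end{lemma}

\begin{proof}
We may assume $x_e<1$. Some copy $(e,j_0)$ with $j_0\le Nx_e+1$ was not selected. Let $\lambda$ be its old weight. By \eqref{eq:weight}, each $(e,j)$ with $j\ge4j_0$ has old and new weight less than $\lambda$. It suffices to show that no such copy is selected in the new run.

This is clear if $\lambda\le0$. Otherwise $(e,j_0)$ is spanned in $\M_N$ by a set $H$ of selected pairs of old weight at least $\lambda$. Neither $(e,j_0)$ nor $(e,j)$ lies in $H$, and swapping them is an automorphism of $\M_N$. So $H$ spans $(e,j)$. Weights have not decreased, so the new run examines all of $H$ before $(e,j)$, and it rejects $(e,j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learner}]
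In every step, $0\le a_e\le1$, and $a(O)\ge1$ by submodularity. Adding $e$ multiplies $1-f(U)$ by $1-a_e$. This quantity exceeds $\epsilon/2$ before the last step. Hence in each call
\begin{equation}\label{eq:progress}
\text{the values $a_e$ of the elements added to $U$ sum to at most $L$.}
\end{equation}
A borrowing step contributes at least $1/(16r)$ to this sum in conditional expectation. So the expected number of borrowing steps is at most $16Lr$, and $e$ is borrowed with probability at most $16Lx_e$. A buying step has $a_{e^*}>0$, so it adds a new element.

For the height, consider one call, and let $\pi$ be the sum of $p(e^*)$ over its buying steps. Then $\pi$ bounds the cost of its pushes. Indeed, $K\le B$ consecutive pushes of one element at most double its price. The definition of $u$ gives
\begin{equation}\label{eq:u}
u(O)\ge\pi,\qquad\langle u,x\rangle\le\pi/16,\qquad u(V)\le n\pi.
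\end{equation}
The choice of $e^*$ gives $p(e^*)a_e\le a_{e^*}p(e)$, and $p(e)$ does not decrease during the call. By \eqref{eq:progress}, $u_e$ is at most $L$ times the last value of $p(e)$. Let $c^-$ and $c^+$ be the prices before and after the call, and let $H$ be the set of elements that are hot at its end. Then $u_e\le2Lc^-(e)$ for $e\notin H$, and $u_e\le2LKc^+(e)$ for $e\in H$. The score increment $g$ therefore satisfies
\begin{equation}\label{eq:g}
0\le g\le c^-,\qquad g(O)\ge\frac{\pi}{2L}-K\,c^+(O\cap H).
\end{equation}

Let $\Gamma$ be $1/N$ times the maximum weight \eqref{eq:weight} of an independent set of $\M_N$. Initially $\Gamma=0$. To bound its change in a call, first add $g$ at the old prices, obtaining a forecast $x'$, and then raise the prices. The second operation cannot increase $\Gamma$. By Lemma~\ref{lem:stable} and \eqref{eq:u}, the first increases it by at most
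\[
\langle g,x'\rangle\le\frac4{2L}\Big(\langle u,x\rangle+\frac{u(V)}N\Big)\le\frac\pi{4L}.
\]

Now let $\Pi$ be the sum of $\pi$ over the calls so far, and let $c$ be the current prices. If $e\in H$, then $c^+(e)\ge2c^-(e)$. So the values $c^+(e)$ over the calls with $e\in H$ sum to at most $2c(e)$. Using the independent set $O\times[N]$ and summing \eqref{eq:g}, we obtain
\[
\frac\Pi{4L}\ge\Gamma\ge G(O)-Kc(O)\ge\frac\Pi{2L}-3Kc(O).
\]
Thus $C\le\Pi\le12LK\,c(O)=(B/2)\,c(O)$, and Lemma~\ref{lem:price} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decouple}]
Let $A$ be the stack in the statement. Execute the marked pushes of $P'_1,\dots,P'_m$ on a second stack $A'$, and set $A'_i=V$ for $i\le0$. Write $\rk(X\mid Y)=\rk(X\cup Y)-\rk(Y)$. With $\alpha=1/(8w)$, $\beta=1/w$ and $\omega(i,j)=\exp(\alpha i-\beta j)$, define
\[
\Psi=\sum_{i\in\mathbb Z}\ \sum_{j\ge1}\omega(i,j)\,\rk(A'_i\mid A_j).
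\]
Each batch has at most $rD$ pushes almost surely, so $\Psi$ is bounded. We show that its expectation does not increase in any round.

Condition on $\F_{s-1}$, and let $A,A'$ denote the stacks at that time. For a batch $P$, let $T_i(P)$ be the set that would be added to $A'_i$ if its marked pushes were executed on $A'$. For $i\le0$ this set is empty. Executing these pushes on $A'$ would increase $\Psi$ by
\[
\Delta(P)=\sum_{i,j}\omega(i,j)\,\rk(T_i(P)\mid A'_i\cup A_j).
\]
In round $s$, first execute the marked pushes of $P'_s$ on $A'$, which adds $\Delta(P'_s)$. We claim that executing $P_s$ on $A$ afterwards subtracts at least $\Delta(P_s)$. This suffices, since the two quantities have the same conditional expectation.

For a marked push $z$ of $P_s$, let $i_z$ be its layer in the hypothetical execution defining $\Delta(P_s)$. Let $j_z$ be its actual layer in $A$, and put $W=\sum_z\omega(i_z,j_z)$. By the second hypothesis, the element of $z$ lies in $\cl(A_j)$ whenever $1\le j\le j_z-w$. Therefore
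\begin{equation}\label{eq:inc}
\Delta(P_s)\le\sum_z\ \sum_{j>j_z-w}\omega(i_z,j)=\frac{\exp(\beta w)}{\exp(\beta)-1}\,W\le3wW.
\end{equation}

Fix $i,j$, and let $X$ consist of the elements of the marked pushes with $j_z=j$ and $i_z>i$. They are all added to $A_j$, so they are distinct and $\rk(X\mid A_j)=|X|$. They all pass layer $i$ in the hypothetical execution, so $X\subseteq\cl(A'_i\cup T_i(P_s))$. Let $A''_i\supseteq A'_i$ be layer $i$ of the second stack after $P'_s$. The rank in the $(i,j)$ term of $\Psi$ decreases by at least
\begin{align*}
\rk(A''_i\mid A_j)-\rk(A''_i\mid A_j\cup X)
&=|X|-\rk(X\mid A''_i\cup A_j)\\
&\ge|X|-\rk(T_i(P_s)\mid A'_i\cup A_j).
\end{align*}
Multiply by $\omega(i,j)$ and sum. Since $\exp(\alpha)-1\le1/(7w)$, the total decrease is at least
\[
\sum_z\sum_{i<i_z}\omega(i,j_z)-\Delta(P_s)=\frac W{\exp(\alpha)-1}-\Delta(P_s)\ge7wW-\Delta(P_s)\ge\Delta(P_s),
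\]
where the last step uses \eqref{eq:inc}. This proves the claim.

Let $\Theta=\sum_{i\le0,\,j\ge1}\omega(i,j)$. Initially $\Psi=r\Theta$. Let $H$ be the final height of $A'$. At the end, $\rk(A'_i\mid A_j)\ge1$ whenever $i\le H$ and $j>D$, so $\Psi\ge\exp(\alpha H-\beta D)\,\Theta$. Hence $\E\exp(\alpha H)\le r\exp(\beta D)$. Jensen's inequality gives $\E\|Z\|\le\E H\le8(D+w\ln r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

We need two rounding facts. A \emph{product sample} is a random set that includes elements independently. It \emph{dominates} a random set $Q$ if it includes each $e$ with probability at least $\Pr[e\in Q]$. The correlation gap bound of \citet{ccpv} says that such a sample $Q'$ satisfies $\E\phi(Q')\ge(1-1/\ee)\,\E\phi(Q)$ for every monotone submodular $\phi$ with $\phi(\emptyset)=0$.

\begin{lemma}\label{lem:round}
Let $Q,T$ be random sets with $f(Q\cup T)\ge1-\epsilon/2$ almost surely, and let $j\ge0$ be an integer. Take $3(L+j)$ product samples dominating $Q$ and equally many dominating $T$, all independent. Their union $U$ satisfies $\Pr[f(U)<1-\epsilon]\le\exp(-j-1)$.
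\end{lemma}

\begin{proof}
Let $\tilde f=\min\{f,1-\epsilon/2\}$. Add the samples to $U$ in pairs, one of each kind, and track the deficit $\rho=1-\epsilon/2-\tilde f(U)$. The function $\phi(X)=\tilde f(U\cup X)-\tilde f(U)$ satisfies $\E\phi(Q)+\E\phi(T)\ge\rho$. So the next pair gains at least $(1-1/\ee)\rho/2\ge0.3\rho$ in expectation. As $0.7^3<1/\ee$, the final expected deficit is at most $\exp(-L-j)\le(\epsilon/2)\exp(-j-1)$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $z\in\RR_+^V$, and let $Z$ be a random multiset with $\E\exp(Z(F))\le\exp(z(F))$ for every flat $F$. Then $\E\|Z\|\le\|z\|+\ln n+2$. For a sum of independent product samples, the hypothesis holds with $z=2\,\E Z$.
\end{lemma}

\begin{proof}
There are at most $n^j$ flats of rank $j$. For $v>0$, Markov's inequality gives
\[
\Pr\big[\|Z\|>\|z\|+\ln n+v\big]\le\min\Big\{1,\sum_{j\ge1}\exp(-jv)\Big\}.
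\]
The right side integrates to $2\ln2<2$. The last assertion follows from $1+(\ee-1)p\le\exp(2p)$.
\end{proof}

Let $Y_q$ be the sum of $y_{q,f_t}$ over the arrivals $t\le k$ in epoch $q+1$, and let $Y=\sum_qY_q$.

\begin{lemma}\label{lem:replay}
In random order, $\E\|Y\|\le96D$.
\end{lemma}

\begin{proof}
For each $q$, split the times of epoch $q+1$ into two halves. Match each half with epoch $q$ by an independent uniform bijection. For each $t\le k$ matched to a time $s$ in the preceding epoch, replay Algorithm~\ref{alg:learner} on $(\sigma_s,f_t)$ with fresh randomness. Let $Z$ be the multiset of all elements bought in these replays. Given the arrival order and the runs of the learners, the expectation of $Z$ is $Y$. By convexity, $\E\|Y\|\le\E\|Z\|$.

Condition on the bijections. Split the replays into four groups, according to the parity of $q$ and the half that contains $t$. Fix one group and go through the times $s$ of its learner in increasing order. At step $s$, reveal $f_s$, the objective $f_t$ of its partner, and the random bits of both calls. Let $P_s$ and $P'_s$ be the pushes of the actual call and of the replay. If the partner time exceeds $k$, take $P'_s=P_s$ and mark nothing.

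Learner times and partner times lie in epochs of opposite parity, so no time is revealed twice. Given the earlier steps, each of $f_s$ and $f_t$ is uniform among the unrevealed objectives, and $\sigma_s$ is determined. Hence $P_s$ and $P'_s$ have the same conditional distribution. Proposition~\ref{prop:learner} bounds the height by $D$.

Apply Proposition~\ref{prop:decouple} first with the cold pushes marked and $w=B$. The cold purchases in the replays have expected load at most $8(D+B\ln r)\le16D$. Apply it again with the hot pushes marked and $w=D$. Each hot purchase is counted $K$ times, so the hot purchases have expected load at most $8D(1+\ln r)/K\le8D$. The four groups contribute at most $96D$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Rules 2 and 3 ensure $f_t(S)\ge1-\epsilon$. Independence in $\M_N$ can be tested by matroid partitioning \citep{edmonds}, so Proposition~\ref{prop:learner} gives expected polynomial time.

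To bound the violation, condition first on the arrival order and the runs of the learners. The sets $R_q$ and all trials are then independent. Call $R_q$ \emph{good for $f$} if a $q$-trial for $f$ succeeds with probability at least $1/2$ given $R_q$. This property is preserved under taking supersets of $R_q$.

Let $Q$ and $T$ be the sets borrowed and bought on input $(\sigma_s,f)$, with $s$ uniform in epoch $q$. Proposition~\ref{prop:learner} gives $\Pr[e\in Q]\le16L\bar x_q(e)$. So $R_q$ can be coupled to contain $J$ independent groups of $\tau$ product samples dominating $Q$. A $q$-trial is a union of $\tau$ product samples dominating $T$. By Lemma~\ref{lem:round} with $j=1$, one group together with one trial fails with probability less than $1/4$. By Markov's inequality, each group is good with probability at least $1/2$. Hence $R_q$ is bad with probability at most $2^{-J}$, and all $J$ of the $q$-trials fail with probability at most $\delta:=2^{1-J}$. Our choice of $J$ gives $\delta\le1/8$ and $\delta Jr\le1$. We bound four kinds of additions to $S$.

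\emph{The sets $R_q$.} There are $O(\log k)$ epochs, and $\|\bar x_q\|\le1$. By Lemma~\ref{lem:conc}, their total expected load is $O(L\tau J\log k+\log n)$.

\emph{Regular trials.} Call an accepted $q$-trial \emph{regular} if its objective $f$ arrives in epoch $q+1$ and $R_q$ is good for $f$. Condition also on all the sets $R_q$. For such an $f$, let $X$ be its regular trial, or the empty set if it has none. The expected number of $q$-trials drawn for $f$ is at most two. Summing over these trials, for every flat $F$ we get
\[
\E\big[\exp(|X\cap F|)-1\big]\le2\big(\exp(2y_{q,f}(F))-1\big)\le\exp(4\tau y_{q,f}(F))-1
\]
if a trial consists of one sample. With $\tau$ samples per trial, the middle term becomes $2(\exp(2\tau y_{q,f}(F))-1)$, and the same final bound holds because $2(\exp(v)-1)\le\exp(2v)-1$. These sets $X$ are independent for different arrivals. By Lemmas~\ref{lem:conc} and~\ref{lem:replay}, their total expected load is at most $4\tau\,\E\|Y\|+\ln n+2=O(\tau D)$.

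\emph{Other trials.} We bound their load by their number of elements. The $J$ possible $q$-trials for $f$ have expected total size at most $J\tau y_{q,f}(V)$, independently of $R_q$ and of whether $q$ is reached. For an arrival in epoch $q+1$, the set $R_q$ is bad with probability at most $\delta$. An arrival in epoch $q+1+i$, with $i\ge1$, reaches $q$ with probability at most $\delta^i$. That epoch has at most $2^i$ times as many arrivals as epoch $q+1$. After removing the conditioning, $\E\,y_{q,f_t}(V)$ is the same for all $t$ after epoch $q$, by symmetry of the random order. The expected number of elements is thus at most
\[
J\tau\Big(\delta+\sum_{i\ge1}(2\delta)^i\Big)\sum_q\E\,Y_q(V)\le5\delta J\tau r\,\E\|Y\|=O(\tau D).
\]

\emph{Extended greedy.} An arrival in epoch $q'$ reaches rule 3 with probability at most $\delta^{q'}$. The expected number of such arrivals is at most $\sum_{q'\ge0}(2\delta)^{q'}\le2$, and each adds $O(L)$ independent sets.

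Adding the four bounds gives $\E\,\nu(S)=O(\tau D+L\tau J\log k)=O(L^2\log r\log(nk))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
Maintain a vector $x\in\{0,1/n,\dots,1\}^V$ and a credit for each element, all initially zero. Maintain also a stack whose prices use $B_0=\lceil4n(1+\ln n)\rceil$ in place of $B$.

A \emph{test} of $x$ on $f$ starts from $U=\{e:x_e=1\}$. While $f(U)<1-\epsilon/2$, it computes $a$ as in Algorithm~\ref{alg:learner}. If $\langle a,x\rangle<1$, it fails. Otherwise it adds one element to $U$, choosing $e$ with probability $x_e/x(V)$. By \eqref{eq:progress}, it makes at most $Lx(V)$ draws in expectation. Hence $\Pr[e\in U]\le Lx_e$ at the end.

After a failure, raise the credit of each $e$ continuously at rate $a_e(nx_e+1)$, until some element has credit equal to its price. Push one such element $e$, reset its credit to zero, and add $1/n$ to $x_e$. Elements with $x_e=1$ have $a_e=0$, so there are at most $n^2$ failures overall.

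Let $\theta$ be the total time spent raising credits. They are issued at total rate $n\langle a,x\rangle+a(V)\le2n$, so the pushes cost $C\le2n\theta$. While $x_e=j/n$, the integral of $a_e$ is at most $c(e)/(j+1)$, where $c$ denotes the final prices. Since $a(O)\ge1$ throughout, $\theta\le(1+\ln n)\,c(O)$. So $C\le(B_0/2)\,c(O)$. The pushed multiset is $nx$, and Lemma~\ref{lem:price} gives
\[
\|x\|\le\frac{B_0\log_2(4r)}n=O(\log n\log r).
\]

When $f_t$ arrives, repeat tests, updating after each failure, until $\lceil\log_2((n^2+1)t^2)\rceil$ consecutive tests pass. At most $n^2+1$ vectors $x$ are tested. So, with probability at least $1-1/t^2$, the resulting $x$ passes a fresh test with probability at least $1/2$. In that case, conditioning a test on passing gives a random set $Q$ with $f_t(Q)\ge1-\epsilon/2$ and $\Pr[e\in Q]\le2Lx_e$.

For the rounding, draw independent uniform thresholds $\xi_e\in[0,1]$ at the start. The vector $x$ does not depend on them. Let $\tau_t=3(L+\lceil2\ln t\rceil)$. After the tests at time $t$, add every $e$ with $\xi_e\le2L\tau_tx_e$. If still $f_t(S)<1-\epsilon$, add the output of the extended greedy algorithm. By Lemma~\ref{lem:round} with $T=\emptyset$, this last step occurs with probability at most $2/t^2$. It therefore adds $O(L)$ independent sets in expectation overall. Given the final $x$, the elements added by thresholds form a product sample with marginals at most $2L\tau_kx$. Lemma~\ref{lem:conc} gives
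\[
\E\,\nu(S)=O\big(L(L+\log k)\log n\log r\big).\qedhere
\]
\end{proof}

\end{document}
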